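# A METHOD OF FINDING A STRICTLY FEASIBLE SOLUTION IN A QUASI-POLYNOMIAL NUMBER OF ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic method for the constraints $Ax=b,\ x\ge 0$ in $n$ variables. It returns a Farkas certificate of infeasibility or a feasible solution of maximal support, which is strictly feasible whenever any solution is. In exact real arithmetic it uses $n^{O(\log n)}$ arithmetic operations and sign tests, for arbitrary data and without a nondegeneracy assumption. The same bound follows for linear programming. We also prove that polynomially many operations on the data suffice if the discrete work of choosing them is not counted, and that this work is polynomial too if P = NP.

## §1. Introduction

We study the linear constraints

$$Ax=b,\qquad x\ge 0, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $b\in R^m$. A solution is strictly feasible if all its components are positive. We ask how many arithmetic operations and sign tests are needed to find such a solution or to prove that there is none.

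Wei [22] approached this problem through a sequence of diagonal scalings, seeking a starting point for interior point methods and a constructive form of the Farkas lemma. That paper sets the degenerate case aside and gives no bound on the number of steps. Whether (1.1) can be decided in a number of operations polynomial in $n$ is Smale's ninth problem [17].

The polynomial-time methods, from [12] to the recent [10], have bounds that depend on the size of the data or on the accuracy. The dependence can be confined to $A$ [19], [21], [6], and removed for special classes [7], but not for log-barrier path following in general [2]. The best bounds known to us in terms of $n$ alone are $\exp(n^{1/2+o(1)})$ for randomized methods [11], [14], [9], and exponential for deterministic methods (see [3]).

This paper proves the deterministic bound $n^{O(\log n)}$ in exact real arithmetic. It does not settle Smale's problem, and the method is not intended for practical use. It has three parts.

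1. A test on a rounded tableau separates, at a given scaling, the variables that can be large in a primal solution from those that can be large in a dual solution. It is related to Chubanov's rescaling step [5].
2. A recursion extends this separation from ratios bounded by a constant to ratios as large as $2^M$, using $(n\log M)^{O(\log n)}$ tests.
3. A compression of the orders of magnitude makes $\log M$ polynomial in $n$. It is possible because the minors of a matrix are algebraically dependent. It applies the decomposition of Frank and Tardos [8] to logarithms that are discovered during the computation.

We do not claim the recursion as new. The device of allowing only one recursive call at full precision is due to Parys [16]. The form with two weight vectors follows our recollection of a quasi-polynomial algorithm for mean-payoff games [15]. We have not been able to consult that manuscript, and we give a complete proof. Our contribution is to make such a recursion apply to arbitrary real linear constraints, with a bound independent of the data. A transfer in the opposite direction, from linear programming to games, is given in [1].

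Section 2 describes the method. Section 3 proves the bound, and gives a variant that performs only polynomially many operations on the data.

## §2. Feasibility and Algorithm

Put $N=n+1$, $G=(A,-b)$ and $L=\ker G\subset R^N$. Write $L_+$ and $L^\perp_+$ for the sets of nonnegative vectors in $L$ and $L^\perp$.

**Lemma 2.1** (Tucker [20]). *For every subspace $L$ there are $z\in L_+$ and $w\in L_+^\perp$ with $z+w>0$.*

Let $S$ be the support of this $z$. By orthogonality, $S$ is the union of all supports in $L_+$, and its complement is the union of all supports in $L_+^\perp$. The algorithm computes $S$. Section 3 shows how to recover $z$ and $w$.

**Operations.** An operation is an addition, subtraction, multiplication, division or comparison of real numbers, or one bit operation of a discrete computation. "Polynomial" means bounded by a fixed polynomial in $N$.

Logarithms have base 2 and are never evaluated. We store symbolically expressions $\sum c_i\log a_i$, with polynomially many known reals $a_i>0$ and rational $c_i$ of polynomial length. We call these *forms*; in particular $1=\log 2$ is a form. The sign of a form is found in polynomially many operations, by clearing denominators and comparing two products computed by repeated squaring. By bisection, a ratio of forms that has polynomially many integer digits can be found to polynomially many binary places.

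We fix

$$s=8N^3,\qquad \kappa=2^{18},\qquad \theta=\frac1{2\kappa^2N^2}.$$

Note that $s\ge\max\{64,\ m,\ \log(1/\theta)\}$.

**Scales.** A *scale system* consists of forms $\lambda_1,\dots,\lambda_k$ and integers $K_1,\dots,K_k\ge s$ such that, with $R_h=16N^2K_h$,

$$\lambda_k=1,\qquad \lambda_{h-1}\ge R_h\lambda_h\quad(2\le h\le k). \tag{2.1}$$

Define integers $\omega_k=1$ and $\omega_{h-1}=R_h\omega_h$. For a vector of digits $c\in Z^k$ let

$$\rho(c)=\sum_h c_h\lambda_h,\qquad \pi(c)=\sum_h c_h\omega_h,\qquad \|c\|=\max_h\frac{|c_h|}{K_h}.$$

The integer $\pi(c)$ will stand in for the real number $\rho(c)$. A real $\gamma$ is *representable* if $|\gamma-\rho(c)|\le 1/2$ for some $c$ with $\|c\|\le1$. Finally, put

$$W=4N^2\sum_h K_h\omega_h. \tag{2.2}$$

The method consists of an outer loop A, a recursion B and a test C. Below, $e$ is the vector of ones.

**Algorithm A.** Begin with an empty list of numbers.

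(1) From the current list, construct the scale system of Lemma 3.5. Let $M_0$ be the least power of 2 with $M_0\ge W$.

(2) Run $\mathrm B(0,M_0,e/N,e/N)$.

(3) If some test reports a number $\gamma$, abandon the run, append $\gamma$ to the list and go to (1). If the run finishes, output the set it returns.

**Algorithm $\mathrm B(\xi,M,\alpha,\beta)$.** Here $\xi\in Z^N$, $M\ge1$ is a power of 2, and $\alpha,\beta$ are positive weight vectors.

(1) If $\alpha_j\beta_j>1$ for all $j$, return $\{j:\alpha_j\le1\}$. Otherwise, if $M\le16$, return $\mathrm C(\xi)$. Otherwise put $\mu=M/32$ and $\eta=0\in Z^N$.

(2) Compute $P=\mathrm B(\xi+\eta,\mu,\alpha,\frac87\beta)$. Subtract $\mu$ from every $\eta_j$ with $j\notin P$ and $\eta_j>-3M$. Repeat this step until it changes nothing.

(3) Compute $P=\mathrm B(\xi+\eta,\mu,\frac87\alpha,\beta)$. Add $\mu$ to every $\eta_j$ with $j\in P$ and $\eta_j<3M$. Repeat this step until it changes nothing.

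(4) Compute $P^*=\mathrm B(\xi+\eta,M/2,\alpha,\beta)$.

(5) Let $(\alpha_j',\beta_j')$ be $(\alpha_j/2,\,4\beta_j)$ for $j\in P^*$, and $(4\alpha_j,\,\beta_j/2)$ for $j\notin P^*$. Compute $P'=\mathrm B(\xi,M,\alpha',\beta')$.

(6) Return $\{j:\eta_j>M\}\cup\{j\in P':\eta_j\ge -M\}$.

**Algorithm $\mathrm C(\xi)$.**

(1) Find an integer $\tau$ and $d^{(1)},\dots,d^{(N)}\in Z^k$ such that

$$\xi_i+\tau=\pi(d^{(i)}),\qquad 0\le d^{(i)}_h<R_h-4NK_h\quad(h\ge2). \tag{2.3}$$

Put $\sigma_i=\rho(d^{(i)})$. The scaling to be tested is $D=\mathrm{diag}(2^{\sigma_i})$. It is not formed explicitly.

(2) Apply Gauss–Jordan elimination to $G$, row by row. In each row, pivot on a current entry $g_l$ that maximizes $|g_l|2^{\sigma_l}$. This gives a basis $B$, its complement $F$, and a tableau $T$ with

$$L=\{z:z_B=Tz_F\},\qquad L^\perp=\{w:w_F=-T^Tw_B\}.$$

(3) If $\log|T_{il}|$ is not representable for some nonzero entry, report this number and stop.

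(4) Let $t_{il}=T_{il}2^{\sigma_l-\sigma_i}$. Let $\hat t_{il}$ be $t_{il}$ rounded toward zero to a multiple of $\theta$. Return the set of all $j$ for which the following rational system is feasible:

$$0\le p\le\kappa e,\qquad p_j=1,\qquad \|p_B-\hat t\,p_F\|_\infty\le N\kappa\theta. \tag{2.4}$$

## §3. Quasi-Polynomial Convergence

We prove the following two theorems.

**Theorem 3.1.** *For arbitrary real data in (1.1), a deterministic method finds, in $N^{O(\log N)}$ operations of exact arithmetic, either*

*(a) a vector $y$ with $A^Ty\le0$ and $b^Ty>0$; or*

*(b) a solution $x$ of (1.1) and a vector $y$ with $A^Ty\le0$, $b^Ty=0$ and $x-A^Ty>0$.*

*The same bound holds for minimizing a linear function subject to (1.1). For rational data, the method can be arranged so that every number it computes has length polynomial in the length of the input.*

In case (a) the constraints are infeasible. In case (b) every solution vanishes where $A^Ty$ is negative. Hence $x$ has maximal support, and is strictly feasible if any solution is.

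**Theorem 3.2.** *The output of Theorem 3.1 can be obtained with polynomially many real arithmetic operations and comparisons, directed by a finite discrete computation that sees only the outcomes of the comparisons. If P = NP, this discrete computation can also be done in polynomial time.*

Thus (1.1) has algebraic computation trees of polynomial depth, and a negative answer to Smale's ninth problem would imply P ≠ NP.

Five lemmas are needed. For $u\in(R\cup\{-\infty\})^N$ with at least one finite component, put

$$\mathrm{Top}_M(u)=\{j:u_j\ge\max_i u_i-M\}.$$

An answer $P=\mathrm C(\xi)$ *accepts* $u$ if $\mathrm{Top}_{16}(u-\xi)\subset P$. It *rejects* $v$ if $\mathrm{Top}_{16}(v+\xi)\cap P=\emptyset$. We write $\alpha(J)=\sum_{j\in J}\alpha_j$.

**Lemma 3.3.** *Whatever the tests answer, $\mathrm B(0,M_0,e/N,e/N)$ makes $(N\log M_0)^{O(\log N)}$ calls, all with $\|\xi\|_\infty\le6M_0$. Moreover, the set returned by any completed call $\mathrm B(\xi,M,\alpha,\beta)$ has the following properties.*

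*(i) It contains $\mathrm{Top}_M(u-\xi)$, if all tests in the call accept $u$ and $\alpha(\mathrm{Top}_{16M}(u-\xi))\le1$.*

*(ii) It is disjoint from $\mathrm{Top}_M(v+\xi)$, if all tests in the call reject $v$ and $\beta(\mathrm{Top}_{16M}(v+\xi))\le1$.*

*Proof.* Steps (2), (3) and (5) together make at most $288N+3$ calls. Each of these multiplies all the products $\alpha_j\beta_j$ by at least $8/7$. A branch of the recursion therefore contains at most $1+\log_{8/7}N^2$ of them. The only other call is that of step (4). It halves $M$, so it occurs at most $\log M_0$ times in succession. This gives the number of calls. A shift of $\xi$ has size at most $3M$ and is accompanied by at least a halving of $M$, which bounds $\xi$.

We prove (i) and (ii) by induction on the recursion tree. Suppose that $\alpha_j\beta_j>1$ for all $j$. An index in the set of (i) has $\alpha_j\le1$. An index in the set of (ii) has $\beta_j\le1$, and hence $\alpha_j>1$. So both claims hold. They also hold when a test is returned, since then $M\le16$.

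In the remaining case, absorb $\xi$ into $u$ and $v$, and add constants so that $\max u=\max v=0$. Put $U=\mathrm{Top}_{16M}(u)$ and $V=\mathrm{Top}_{16M}(v)$. Throughout the call $\|\eta\|_\infty\le3M$, so

$$\mathrm{Top}_{8M}(u-\eta)\subset U,\qquad \mathrm{Top}_{8M}(v+\eta)\subset V. \tag{3.1}$$

Under the hypothesis of (i), induction therefore applies to $u$ in steps (2) and (4). Under that of (ii), it applies to $v$ in steps (3) and (4). Let $\eta^1$ and $\eta^2$ be the values of $\eta$ after steps (2) and (3).

(i) Step (2) preserves $\max(u-\eta)=0$, because it lowers $\eta_j$ only when $u_j-\eta_j<-\mu$. Hence $\eta^2\ge\eta^1\ge u$, and $\eta^2_j\ge-M$ on $\mathrm{Top}_M(u)$. Let $H=\mathrm{Top}_{M/2}(u-\eta^2)$.

If $\alpha(H)\le7/8$, induction applies to the last call of step (3), since $16\mu=M/2$. That call returns only indices with $\eta^2_j=3M$, and one of them maximizes $u-\eta^2$. Thus $\max(u-\eta^2)\le-3M$. So $\eta^2_j\ge2M$ on $\mathrm{Top}_M(u)$, and step (6) returns these indices.

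If $\alpha(H)>7/8$, then $H\subset P^*\cap U$ gives $\alpha(U\setminus P^*)<1/8$. Hence $\alpha'(U)\le\frac12+\frac48=1$. By induction $\mathrm{Top}_M(u)\subset P'$, and step (6) again returns these indices.

(ii) We have $\max(v+\eta^1)\le0$. Step (3) preserves this maximum, because it raises only components lying more than $\mu$ below it. Hence $\eta^2_j\le M$ on $\mathrm{Top}_M(v)$, and

$$H':=\mathrm{Top}_{M/2}(v+\eta^1)\subset\mathrm{Top}_{M/2}(v+\eta^2).$$

If $\beta(H')\le7/8$, induction applies to the last call of step (2). A maximizer $j$ of $v+\eta^1$ is not returned by that call, so $\eta_j^1=-3M$. Thus $\max(v+\eta^2)=\max(v+\eta^1)\le-3M$. So $\eta^2_j\le-2M$ on $\mathrm{Top}_M(v)$, and step (6) omits these indices.

If $\beta(H')>7/8$, then $H'\subset V\setminus P^*$ gives $\beta'(V)\le1$. By induction $P'$ is disjoint from $\mathrm{Top}_M(v)$, and step (6) again omits these indices. ∎

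The next lemma limits the number of restarts.

**Lemma 3.4.** *Let $\gamma_1,\dots,\gamma_s$ be logarithms of absolute values of nonzero entries of any tableaux of $G$. Then $|\sum\varepsilon_i\gamma_i|\le s$ for some nonzero $\varepsilon\in\{0,\pm1\}^s$.*

*Proof.* By Cramer's rule, $\gamma_i=\log|f_i/g_i|$, where $f_i$ and $g_i$ are nonzero $m\times m$ minors. For $I\subset\{1,\dots,s\}$, regard

$$\Phi_I=\prod_{i\in I}f_i\prod_{i\notin I}g_i$$

as an integer polynomial in the at most $N^2$ entries of $G$. Its degree in each variable is at most $s$. Its coefficients are at most $(m!)^s\le2^{N^2s}$ in absolute value.

Now sum $\Phi_I$ over a family of sets $I$. Each of the at most $(s+1)^{N^2}$ coefficients of the sum can take at most $2^{(N^2+1)s+2}\le 2^{(s+1)^2}$ values. So there are at most $2^{(s+1)^{N^2+2}}$ possible sums. There are $2^{2^s}$ families, and

$$(N^2+2)\log(s+1)\le\tfrac32N^2\cdot4N<s.$$

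Two families therefore have the same sum. Subtracting gives an identity $\sum c_I\Phi_I=0$, with $c_I\in\{0,\pm1\}$ not all zero.

At the given data no $\Phi_I$ vanishes. If $\Phi_I$ is the term of largest absolute value in the identity, some other term satisfies $2^{-s}|\Phi_I|\le|\Phi_J|\le|\Phi_I|$. Taking logarithms gives $|\sum_{I}\gamma_i-\sum_{J}\gamma_i|\le s$. ∎

We shall use the following result of Lenstra, Lenstra and Lovász [13]. Given $a\in Q^r$ and a rational $0<\epsilon<1$, one can find in polynomial time an integer $q$ and $f\in Z^r$ with

$$\|qa-f\|_\infty\le\epsilon,\qquad 1\le q\le2^{r(r+1)/4}\epsilon^{-r}.$$

**Lemma 3.5.** *Let $\gamma_1,\dots,\gamma_r$, with $r<s$, be logarithms of known positive reals. In polynomially many operations one can construct a scale system, with $k\le s$ and $\log W$ polynomial, in which every number within $s$ of a sum $\sum\varepsilon_i\gamma_i$, $\varepsilon\in\{0,\pm1\}^r$, is representable.*

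*Proof.* Put $\delta=1/(64N^2s)$, $Q_0=2^{s^2}(2/\delta)^s$ and $g^{(1)}=(\gamma_1,\dots,\gamma_r)$. At stage $h$ let $\nu_h=\|g^{(h)}\|_\infty$, taken as 0 for the empty list.

If $\nu_h\le Q_0/\delta$, finish with

$$k=h,\qquad \lambda_k=1,\qquad K_k=s(\lceil\nu_k\rceil+1).$$

Otherwise approximate $g^{(h)}/\nu_h$ by a rational vector to within $\delta/(2Q_0)$, and apply [13] with $\epsilon=\delta/2$. This gives $1\le q_h\le Q_0$ and an integer vector $f^{(h)}$ with $\|q_hg^{(h)}/\nu_h-f^{(h)}\|_\infty\le\delta$. Set

$$\lambda_h=\nu_h/q_h,\qquad K_h=sq_h,\qquad g^{(h+1)}=g^{(h)}-\lambda_hf^{(h)}.$$

Since $\delta<1$, we have $\|f^{(h)}\|_\infty\le q_h$, zero components stay zero, and a component of largest absolute value becomes zero. Hence $k\le r+1$. The components of $g^{(h)}$ are combinations of the $\gamma_i$ whose coefficients have denominator $q_1\cdots q_{h-1}$ and absolute value at most $2^h$. So they are forms. The numbers $\log K_h$ and $\log W$ are polynomial.

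For $h<k$ we have $\nu_{h+1}\le\delta\lambda_h$ and $1<\delta\lambda_h$. Whether or not stage $h+1$ is the last,

$$K_{h+1}\lambda_{h+1}\le s(\nu_{h+1}+2)\le3s\delta\lambda_h,$$

which gives (2.1).

Finally, for $|a|\le s$,

$$\sum_i\varepsilon_i\gamma_i+a=\sum_{h<k}(\varepsilon^Tf^{(h)})\lambda_h+(\varepsilon^Tg^{(k)}+a).$$

Here $|\varepsilon^Tf^{(h)}|\le K_h$, and the last bracket is at most $K_k$ in absolute value. Rounding it to the nearest integer gives the last digit. ∎

**Lemma 3.6.** *For such a scale system, and $\xi$ of polynomial length, Algorithm C takes polynomially many operations. Moreover $|t_{il}|\le2^m$.*

*Proof.* In step (1), write the integers $\xi_i+\tau$ in the mixed radix $(\omega_h)$, starting with $\tau=0$. Treat $h=k,k-1,\dots,2$ in turn. Adding $4NK_h\omega_h a$ to $\tau$, with $a\in\{0,\dots,4N-1\}$, leaves the digits already treated unchanged. For each $i$, exactly one value of $a$ violates (2.3) at digit $h$. So some value serves all $N$ indices.

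The choice of pivots in step (2) needs only signs of forms. The same pivots, applied to $GD$, give a normalized pivot row with entries at most 1 in absolute value. Each elimination therefore at most doubles the largest entry of an earlier pivot row. The final matrix is $(I,-t)$, so $|t_{il}|\le2^m$.

For step (3), (2.1) gives $\sum_{a>h}K_a\lambda_a+\frac12<\lambda_h/2$ when $h<k$. Thus the digits $c_1,\dots,c_{k-1}$ of a representable number are forced by successive rounding to the nearest integer. We compute them by bisection, stopping if one exceeds its bound. We then check that the remainder is at most $K_k+\frac12$ in absolute value.

In step (4), $\hat t_{il}$ is found by bisection, comparing $\log|T_{il}|+\sigma_l-\sigma_i$ with logarithms of multiples of $\theta$. The systems (2.4) have rational data of polynomial length, so they can be decided in polynomial time [12]. ∎

The last lemma links the test to the exact solutions, however widely their components differ in size.

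**Lemma 3.7.** *Fix a scale system. For every nonzero $z\in L_+$ there is a vector $u\in(\{0,\dots,W\}\cup\{-\infty\})^N$, finite exactly on the support of $z$, that is accepted by every answer of Algorithm C. For every nonzero $w\in L_+^\perp$ there is likewise a vector $v$ that is rejected by every answer.*

*Proof.* We begin with a rule of signs:

$$\text{if } |c_h|<R_h \text{ for all } h\ge2,\ \text{ then }\ \operatorname{sign}\rho(c)=\operatorname{sign}\pi(c). \tag{3.2}$$

Indeed, (2.1) gives $\sum_{a>h}(R_a-1)\lambda_a<\lambda_h$, and the same holds for $\omega$. So both numbers have the sign of the first nonzero digit.

*Construction of $u$.* Form a directed graph on the support of $z$. Whenever $\|c\|\le4N$ and $\log z_l-\log z_j\ge\rho(c)$, draw an arc from $j$ to $l$ of length $\pi(c)$.

Around a simple cycle the numbers $\rho(c)$ have nonpositive sum, and the summed digits are at most $4N^2K_h<R_h$ in absolute value. By (3.2), no cycle has positive length. Let $u_l$ be the greatest length of a path ending at $l$, the empty path included. Put $u_l=-\infty$ off the support. By (2.2), $0\le u_l\le W$ on the support. For $j,l$ in the support and $\|c\|\le4N$,

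$$\log z_l-\log z_j\ge\rho(c)\quad\Longrightarrow\quad u_l-u_j\ge\pi(c). \tag{3.3}$$

This vector does not depend on the test.

*A bound on the scaled solution.* Consider a test $\mathrm C(\xi)$ that returns an answer. By (2.3), the rule (3.2) applies to $c-d^{(l)}+d^{(j)}$ whenever $\|c\|\le4N$. Hence

$$\rho(c)\ge\sigma_l-\sigma_j\quad\Longrightarrow\quad\pi(c)\ge\xi_l-\xi_j. \tag{3.4}$$

Fix $j\in\mathrm{Top}_{16}(u-\xi)$, and put $p_l=2^{\sigma_j-\sigma_l}z_l/z_j$. Then $p\ge0$, $p_j=1$ and $p_B=tp_F$.

Call a number *short* if it is within $Ns$ of a signed sum of at most $N$ representable numbers. We claim that

$$\text{if } \Delta\ge0 \text{ and } \sigma_l-\sigma_j+\Delta \text{ is short, then } p_l\le\kappa2^\Delta. \tag{3.5}$$

Add the digit vectors of the representable terms, with their signs, and adjust the last digit by at most $Ns+N/2+1\le2NK_k$. This gives $c$ with $\|c\|\le3N$ and

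$$\sigma_l-\sigma_j+\Delta\le\rho(c)\le\sigma_l-\sigma_j+\Delta+1.$$

Suppose that $p_l>2^{18+\Delta}$. Then $\log z_l-\log z_j>\rho(c)+17$. Increasing the last digit of $c$ by 17 keeps its norm at most $4N$. So (3.3) and (3.4) give

$$u_l-u_j\ge\pi(c)+17\ge\xi_l-\xi_j+17.$$

This contradicts the choice of $j$, and proves (3.5).

*Acceptance.* Join $i\in B$ and $l\in F$ by an edge if $|t_{il}|\ge\theta$. Let $J$ be the connected component of $j$. On an edge we have $\theta\le|t_{il}|\le2^m$, so $\sigma_i-\sigma_l$ is within $s$ of $\log|T_{il}|$. That number is representable, because step (3) made no report. Summing along a path shows that $\sigma_l-\sigma_j$ is short for every $l\in J$. By (3.5),

$$p_l\le\kappa\qquad(l\in J). \tag{3.6}$$

Next let $i\in B\cap J$ and $l\in F\setminus J$, with $t_{il}\ne0$. Put $\Delta=\log(\theta/|t_{il}|)>0$. Then

$$\sigma_l-\sigma_j+\Delta=(\sigma_i-\sigma_j)-\log|T_{il}|+\log\theta.$$

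This is short, since a path of at most $N-1$ edges joins $j$ to $i$. By (3.5),

$$|t_{il}|\,p_l\le\kappa\theta. \tag{3.7}$$

Let $\bar p$ equal $p$ on $J$ and 0 elsewhere. For $i\in B\cap J$,

$$\bar p_i-\sum_{l\in F}\hat t_{il}\bar p_l=\sum_{l\in F\cap J}(t_{il}-\hat t_{il})p_l+\sum_{l\in F\setminus J}t_{il}p_l.$$

By (3.6) and (3.7), each term on the right is at most $\kappa\theta$ in absolute value. For $i\in B\setminus J$ the left side is zero, because $\hat t_{il}=0$ for $l\in F\cap J$. Thus $\bar p$ satisfies (2.4), and $j$ belongs to the answer.

*Rejection.* Construct $v$ from $w$ in the same way, and let $j\in\mathrm{Top}_{16}(v+\xi)$. Repeat the argument with $(\xi,\sigma,T,B,F)$ replaced by $(-\xi,-\sigma,-T^T,F,B)$. Implication (3.4) remains valid, as one sees by exchanging its two indices. We obtain $\bar q$ with

$$0\le\bar q\le\kappa e,\qquad \bar q_j=1,\qquad \|\bar q_F+\hat t^{\,T}\bar q_B\|_\infty\le N\kappa\theta.$$

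If (2.4) had a solution $p$ for this $j$, then

$$1\le p^T\bar q=(p_B-\hat tp_F)^T\bar q_B+p_F^T(\bar q_F+\hat t^{\,T}\bar q_B)\le N^2\kappa^2\theta=\tfrac12.$$

So $j$ does not belong to the answer. ∎

**Proof of Theorem 3.1.** By Lemma 3.5, a reported number is at distance greater than $s$ from every sum $\sum\varepsilon_i\gamma_i$ over the current list. By induction, the list always satisfies $|\sum\varepsilon_i\gamma_i|>s$ for all nonzero $\varepsilon$ with entries $0,\pm1$. By Lemma 3.4 its length stays below $s$. So Algorithm A makes at most $s$ runs. By Lemmas 3.3, 3.5 and 3.6, each takes $N^{O(\log N)}$ operations.

In the last run every test returns an answer. The initial weights sum to 1, and $M_0\ge W$. By Lemmas 3.3 and 3.7, the output contains every support in $L_+$ and is disjoint from every support in $L_+^\perp$. By Lemma 2.1 it equals $S$.

*Recovery of the vectors.* Fix $j\in S$. Go through the other coordinates, and fix each at zero if a nonnegative solution with $z_j>0$ still exists afterwards. Each decision is one application of Algorithm A to a submatrix, after dependent rows are removed. The cases in which the kernel is zero or the whole space are trivial.

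At the end, every nonnegative solution with $z_j>0$ is positive on all remaining coordinates. The remaining subspace is a line. Otherwise it would contain a nonzero vector with $j$-th component zero, and moving along this vector or its negative would make another coordinate vanish. Elimination therefore gives a vector of $L_+$ with $z_j=1$.

Summing over $j\in S$ gives the vector $z$ of Lemma 2.1. The same procedure, applied to a matrix with kernel $L^\perp$, gives $w$. This takes $O(N^2)$ applications of Algorithm A.

Solve $w=-G^Ty$, so that $w=(-A^Ty,\ b^Ty)$. If $w_N>0$, we have case (a). Otherwise $z_N>0$, and $x=(z_1,\dots,z_n)/z_N$ gives case (b).

A linear program is solved by first testing (1.1), and then solving the system of primal feasibility, dual feasibility and equal objective values. That system has $O(n)$ variables in standard form. If it is infeasible while (1.1) is feasible, the program is unbounded.

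*Rational data.* Let the input have length $\ell$. Elimination produces numbers of length polynomial in $\ell$. The comparisons of forms produce numbers of length at most $2^{a(N)}\ell^{O(1)}$, for a fixed polynomial $a$.

Precede Algorithm A by runs with the one-digit systems $k=1$ and $K_1=s,2s,4s,\dots$, doubling $K_1$ after each report. A run that finishes gives $S$, as above. Pass to Algorithm A only when $K_1>2^{a(N)}$ after a report. This adds polynomially many runs.

Each report exhibits a tableau entry with $\bigl|\log|T_{il}|\bigr|>K_1$, so $K_1=\ell^{O(1)}$ throughout. In these runs $\sigma=\xi$ is an integer vector with entries $O(N^2K_1)$, so all numbers have length $\ell^{O(1)}$. If we pass to Algorithm A, then $2^{a(N)}=\ell^{O(1)}$, and the same is true there. ∎

**Proof of Theorem 3.2.** We replace Algorithm B by a procedure that makes polynomially many tests. It discards candidates at a balanced point, an idea used for contraction maps in [4]. Reports and restarts are handled as before.

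Fix $j$. Let $\mathcal U$ and $\mathcal V$ both begin as the set of all vectors in $(\{0,\dots,W\}\cup\{-\infty\})^N$ with finite $j$-th component. After each test, keep in $\mathcal U$ only the vectors it accepts, and in $\mathcal V$ only those it rejects. By Lemmas 2.1 and 3.7, $j\notin S$ if $\mathcal U$ becomes empty, and $j\in S$ if $\mathcal V$ becomes empty.

While both sets are nonempty, consider the convex function

$$\Psi(\xi)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\max_i(u_i-\xi_i)+\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\max_i(v_i+\xi_i)+\|\xi\|_\infty.$$

Taking $i=j$ shows that $\Psi(\xi)\ge\|\xi\|_\infty$, and $\Psi(0)\le2W$. So $\Psi$ has a minimizer with $\|\xi\|_\infty\le2W$.

The condition $0\in\partial\Psi(\xi)$ gives probability vectors $p,q$ with $\|p-q\|_1\le1$. Here $p_i$ is at most the fraction of $\mathcal U$ for which $i$ attains the maximum, and $q_i$ is at most the corresponding fraction of $\mathcal V$. Since $\sum_i\min(p_i,q_i)\ge1/2$, some $i$ has $p_i,q_i\ge1/(2N)$.

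Round $\xi$ to a nearest integer vector. Then $i\in\mathrm{Top}_{16}(u-\xi)$ for at least a fraction $1/(2N)$ of $\mathcal U$, and $i\in\mathrm{Top}_{16}(v+\xi)$ for at least the same fraction of $\mathcal V$. Whether or not $\mathrm C(\xi)$ contains $i$, one of the two sets loses that fraction. Initially $|\mathcal U||\mathcal V|\le(W+2)^{2N}$, so $O(N^2\log W)$ tests decide $j$.

A suitable pair $(\xi,i)$ can be found by finite enumeration from the earlier answers. Repeating the procedure for every $j$ gives $S$, and the vectors are recovered as in Theorem 3.1. This proves the first assertion.

Membership in each of the sets counted above can be checked in polynomial time from the earlier answers. By Stockmeyer's theorem [18], the size of such a set can be approximated within a factor $1.1$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. If P = NP, the oracle is unnecessary. We can then also test emptiness, and find a pair $(\xi,i)$ whose two estimated fractions are at least $1/(3N)$, in polynomial time. Such a pair exists by the argument above. Its true fractions are at least $1/(4N)$, so the bound on the number of tests is unchanged. ∎

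Both sides of the Farkas alternative can therefore be constructed, in degenerate cases as well, in a quasi-polynomial number of operations that does not depend on the data.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Combinatorial simplex algorithms can solve mean payoff games, *SIAM J. Optim.*, 24 (2014), 2096–2117.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

[3] T. M. Chan, Improved deterministic algorithms for linear programming in low dimensions, *ACM Trans. Algorithms*, 14 : 3 (2018).

[4] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. STOC*, 2024.

[5] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Programming*, 153 (2015), 687–713.

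[6] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, arXiv:1912.06252.

[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, arXiv:2610.26073.

[8] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica*, 7 (1987), 49–65.

[9] T. D. Hansen and U. Zwick, An improved version of the Random-Facet pivoting rule for the simplex algorithm, *Proc. STOC*, 2015.

[10] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

[11] G. Kalai, A subexponential randomized simplex algorithm, *Proc. STOC*, 1992.

[12] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4 (1984), 373–395.

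[13] A. K. Lenstra, H. W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.*, 261 (1982), 515–534.

[14] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica*, 16 (1996), 498–516.

[15] OpenAI, manuscript on deterministic quasi-polynomial-time mean-payoff games, 2026. (Cited from memory; the attribution is unverified.)

[16] P. Parys, Parity games: Zielonka's algorithm in quasi-polynomial time, *Proc. MFCS*, 2019.

[17] S. Smale, Mathematical problems for the next century, *Math. Intelligencer*, 20 : 2 (1998), 7–15.

[18] L. Stockmeyer, On approximation algorithms for #P, *SIAM J. Comput.*, 14 (1985), 849–861.

[19] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34 (1986), 250–256.

[20] A. W. Tucker, Dual systems of homogeneous linear relations, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 3–18.

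[21] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming*, 74 (1996), 79–120.

[22] Wei Zi-luan, A method of finding a strictly feasible solution for linear constraints, *J. Comput. Math.*, 8 : 1 (1990), 16–22.
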